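\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,array}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\MAIS}{\mathrm{MAIS}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A Rank Formula for the Index Coding Capacity of Saturated Interlinked Cycle Structures with Rigid Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an overlapping interlinked cycle (OIC) structure, $s$ sets of inner vertices overlap along a polytree. Vaddi and Rajan showed that its index coding capacity is $1/(|V_{NI}|+s)$, where $V_{NI}$ is the set of non-inner vertices. In this paper, we replace the polytree by a directed graph $D$, called the pattern. We replace $s$ by $r(D)$, the least rank over a prime field of the adjacency matrix of $D$ plus the identity. We give a scalar linear code of length $|V_{NI}|+r(D)$ for every pattern, and prove that it achieves capacity in two cases. The first is an enlargement of the class of OIC structures. In the second, the pattern is rigid, as almost all patterns are, and the structure is saturated, that is, it contains sufficiently many copies of a certain configuration of shared non-inner vertices. The converse holds for non-linear codes and can exceed the maximum acyclic induced subgraph (MAIS) bound by an arbitrarily large additive amount. For every pattern, rigid or not, we also determine the minrank of saturated structures.
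\end{abstract}

\section{Introduction and Background}
\label{sec1}
A single unicast index coding problem \cite{BiK,YBJK} is described by a directed graph $G$ on $K$ vertices, called the side-information graph. Each vertex $v$ stands for a message $x_v$ and for the receiver that wants it. This receiver already knows the messages in the out-neighborhood $N_G^+(v)$. A transmitter holding all the messages makes one broadcast, from which every receiver must decode its message without error.

If each message takes $q$ values and the broadcast takes $q^{\ell}$ values, the code has length $\ell$. The broadcast rate $\beta(G)$ is the infimum of $\ell$ over all codes, linear or not, and all $q=2^t$. The capacity is $C(G)=1/\beta(G)$. A scalar linear code of length $\ell$ over any finite field gives $\beta(G)\le\ell$, since long binary messages can be written as strings of field elements with negligible loss. The least length of a scalar linear code over $\F$ is the minrank of $G$ over $\F$. Bar-Yossef \textit{et al.} \cite{YBJK} proved that
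\begin{align}
\label{mais}
\beta(G)\ge \MAIS(G),
\end{align}
where $\MAIS(G)$ is the largest order of an acyclic induced subgraph of $G$.

\subsection{Interlinked Cycles and Their Capacity}
Let $V(G)$ be split into a set $V_I$ of inner vertices and a set $V_{NI}$ of non-inner vertices. An $I$-path joins two distinct inner vertices and has only non-inner vertices in between. An $I$-cycle is a cycle with exactly one inner vertex.

In \cite{ICC}, Thapa, Ong and Johnson introduced interlinked cycle (IC) structures. These have no $I$-cycle, and have exactly one $I$-path for each ordered pair of inner vertices. If the non-inner vertices span no cycle, then $\beta(G)=|V_{NI}|+1$. Certain IC structures with cycles among the non-inner vertices were solved in \cite{VaR3,SaR}. Such cycles are excluded throughout this paper.

In \cite{OIC}, Vaddi and Rajan covered $V_I$ by $s$ semi-inner vertex sets. The sets are the nodes of a polytree, adjacent sets share one vertex, and every set has a vertex belonging to no other set. An $I$-path to a shared vertex may be replaced by $I$-paths to the remaining vertices of the child set, and so on down the polytree. Under further conditions on the cycles and the non-inner vertices, they proved that
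\begin{align}
\label{vr}
C(G)=\frac{1}{|V_{NI}|+s}.
\end{align}

The converses for IC and OIC structures both come from \eqref{mais}. This bound is also tight when $\MAIS(G)\ge K-2$ \cite{Ong}. Exact broadcast rates above it are known for special families, such as odd cycles and their complements \cite{BKL}.

\subsection{Motivation for general overlap patterns}
The two examples below show overlaps that are outside the scope of \eqref{vr}.

\subsection*{Motivating Example I}
Take the sets $\{1,2,3\}$, $\{1,4,5\}$, $\{2,6,7\}$ and $\{3,8,9\}$, with no non-inner vertices. Let the out-neighborhoods of $1$, $2$ and $3$ be $\{3,6,7\}$, $\{1,8,9\}$ and $\{2,4,5\}$. Let every other vertex know the rest of its set. All the vertices of the first set are shared, which \cite{OIC} does not allow. Theorem \ref{thmoic} shows that the capacity is nevertheless $1/4$.

\subsection*{Motivating Example II}
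Let $V_I$ consist of three groups $A_1,A_2,A_3$. Suppose their vertices have one $I$-path to each other vertex of $A_1\cup A_2$, of $V_I$, and of $A_2\cup A_3$ respectively. If all $I$-paths are single edges, it suffices to send the sum over $A_1\cup A_2$ and the sum over $A_3$.

Now suppose that a vertex of $A_2$ and a vertex of $A_3$ both reach $a\in A_2$ and $b\in A_3$ through one non-inner vertex. Under this code, the first receiver needs that vertex to convey $x_a$ and the second needs it to convey $x_b$. Theorem \ref{main} shows that, with enough sharing of this kind, the broadcast rate is exactly $|V_{NI}|+3$.

\subsection{Contributions}
Our results are as follows.
\begin{itemize}
\item We define interlinked cycle structures with an arbitrary pattern $D$, and give a code of length $|V_{NI}|+r(D)$ for all of them (Theorem \ref{dp}).
\item We prove \eqref{vr} under weaker hypotheses than those of \cite{OIC} (Theorem \ref{thmoic}). The overlaps may be arbitrary but acyclic if every set has an unshared vertex. That requirement can in turn be dropped for a class of overlaps that includes all polytrees.
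\item Our main result is that, for a rigid pattern $D$, every $k(D)$-saturated structure has capacity $1/(|V_{NI}|+r(D))$ (Theorem \ref{main}). Almost all patterns are rigid. The threshold $k(D)$ depends only on $D$. It is large, and we do not estimate it. Corollary \ref{corblock} contains both this result and \eqref{vr}.
\item For every pattern and finite field, we find the minrank of saturated structures (Theorem \ref{scalar}).
\end{itemize}

Several of our tools are borrowed. The code is a weighted form of the one in \cite{ICC,OIC}. The passage from an index code to one of its fibres is standard \cite{AHLSW,Maz}, and the elimination of an acyclic vertex set was studied in \cite{GRF}. The idea of forcing a code to behave like addition in an abelian group appears in \cite{DFZ,Li}. The conditional copy in the appendix is due to Zhang and Yeung \cite{ZY}, and such copies are applied to approximate functional dependences in \cite{Yas,Chen}. That the best field can depend on the graph was shown in \cite{LuS}.

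\section{Patterned Interlinked Cycle Structures}
A \textit{pattern} is a loopless directed graph $D$ on $[1:m]$. Its vertices are called \textit{types}. Let $N_i=\{i\}\cup N_D^+(i)$. Let $M$ be the $m\times m$ matrix with $M_{ij}=1$ for $j\in N_i$ and $M_{ij}=0$ otherwise. Define
\begin{align*}
r(D)=\min_{p\text{ prime}}\rank_{\F_p}(M).
\end{align*}
The rank modulo $p$ counts the invariant factors of $M$ that are not divisible by $p$. Hence $r(D)$ is the number of ones in the Smith normal form of $M$, and it can be computed in polynomial time \cite{KaB}. It also follows that $\mathbb{Z}^m$ is generated by the rows of $M$ together with $m-r(D)$ further nonzero vectors.

Give every inner vertex of $G$ a type, using each type at least once. Let $S_i$ be the set of inner vertices whose types are in $N_i$. We call $G$ a \textit{patterned interlinked cycle (PIC) structure} with pattern $D$ if the two conditions below hold.

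\begin{condition}
\label{con1}
$G$ has no $I$-cycle and no cycle of non-inner vertices.
\end{condition}
\begin{condition}
\label{con2}
An inner vertex $u$ of type $i$ has exactly one $I$-path to each vertex of $S_i\setminus\{u\}$, and no other $I$-path starts at $u$.
\end{condition}

The IC structures without non-inner cycles are the case $m=1$. For a non-inner vertex $v$, let $\In(v)$ be the set of inner vertices from which there is a path to $v$ containing no other inner vertex. Define $\Out(v)$ in the same way with paths from $v$. For an inner vertex $v$, put $\Out(v)=\{v\}$.

By Condition \ref{con1}, a walk with inner ends and non-inner interior is always an $I$-path. Condition \ref{con2} then gives two decompositions, in which the unions are disjoint. If $u$ has type $i$, and $v$ is a non-inner vertex with $u\in\In(v)$, then
\begin{align}
\label{split1}
S_i\setminus\{u\}&=\bigcup_{z\in N_G^+(u)}\Out(z),\\
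\label{split2}
\Out(v)&=\bigcup_{z\in N_G^+(v)}\Out(z)\subseteq S_i\setminus\{u\}.
\end{align}

\subsection{Index code construction for PIC structures}
Call an $m\times m$ matrix $T$ over a finite field $\F$ \textit{flat} if $T_{ii}\ne0$ for all $i$, $T_{ij}=0$ for $j\notin N_i$, and
\begin{align}
\label{flat}
T_{ij}T_{i'j'}=T_{ij'}T_{i'j}\quad\text{whenever }j,j'\in N_i\cap N_{i'}.
\end{align}
The matrix $M$ is flat over every field. Let $\kappa_{\F}(D)$ be the least rank of a flat matrix over $\F$.

Fix a flat $T$, and consider the linear forms
\begin{align*}
f_i=\sum_{u\in S_i}T_{i,\mathrm{type}(u)}\,x_u,\qquad i\in[1:m].
\end{align*}
Write $f|_J$ for the part of a form $f$ that involves the set $J$. For a non-inner vertex $v$, consider the forms $f_i|_{\Out(v)}$ for the types $i$ occurring in $\In(v)$. By \eqref{split2} and \eqref{flat}, they span a space of dimension at most one. Let $g_v$ generate it, with $g_v=0$ if the space is zero. For an inner vertex $v$, put $g_v=x_v$.

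If $v$ and $z\in N_G^+(v)$ are non-inner, then $\In(v)\subseteq\In(z)$, so $g_v|_{\Out(z)}$ is a multiple of $g_z$. The same conclusion is trivial for inner $z$. By \eqref{split2}, there are scalars $c_{vz}$ with $g_v=\sum_{z\in N_G^+(v)}c_{vz}g_z$, where we take them all to be zero if $g_v=0$. The code has two parts.
\begin{itemize}
\item A basis of the span of $f_1,\ldots,f_m$ is transmitted.
\item For each $v\in V_{NI}$, the following symbol is transmitted:
\begin{align}
\label{code}
y_v=x_v-\sum_{z\in N_G^+(v)}c_{vz}x_z.
\end{align}
\end{itemize}

\subsection{Decoding procedure}
\begin{theorem}
\label{dp}
For every PIC structure and every flat $T$, the code above is an index code of length $|V_{NI}|+\rank(T)$. Moreover,
\begin{align}
\label{sandwich}
\MAIS(D)\le\beta(G)-|V_{NI}|\le r(D).
\end{align}
\end{theorem}
\begin{proof}
A non-inner receiver $v$ decodes from $y_v$. For non-inner $v$ we also have
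\begin{align*}
x_v-g_v=y_v+\sum_{z\in N_G^+(v)}c_{vz}(x_z-g_z),
\end{align*}
while $x_z-g_z=0$ for inner $z$. Since $V_{NI}$ is acyclic, every difference $x_v-g_v$ can be computed from the broadcast. An inner receiver $u$ of type $i$ therefore knows $g_z$ for each $z\in N_G^+(u)$. By \eqref{split1}, $f_i-T_{ii}x_u$ is a linear combination of these forms. Hence $u$ decodes $x_u$ from $f_i$.

Taking $T=M$ over the best prime field gives the upper bound in \eqref{sandwich}. For the lower bound, choose one inner vertex for each type in a maximum acyclic set of $D$. Together with $V_{NI}$ they induce an acyclic subgraph of $G$, and \eqref{mais} applies.
\end{proof}

\subsection{Overlaps for which the MAIS bound is tight}
Let $G$ satisfy Condition \ref{con1}, and let $V_I=V_1\cup\cdots\cup V_s$. Assign to each inner vertex $u$ an \textit{owner} $a$ with $u\in V_a$. Call $u$ \textit{private} if it lies in no other set. The \textit{overlap graph} $\Gamma$ on $[1:s]$ has an edge from $a$ to $b\ne a$ if $V_b$ contains a vertex owned by $a$.

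Suppose that each inner vertex $u$, with owner $a$, has a set $W_u$ of nodes of $\Gamma$ with the following properties.
\begin{itemize}
\item $a\in W_u$, and every node of $W_u$ can be reached from $a$ by a directed path inside $W_u$.
\item $u\notin V_b$ for $b\in W_u\setminus\{a\}$.
\item $u$ has exactly one $I$-path to each other vertex in the symmetric difference of the sets $V_b$, $b\in W_u$, and no other $I$-path starts at $u$.
\end{itemize}

\begin{theorem}
\label{thmoic}
Such a graph has $C(G)=1/(|V_{NI}|+s)$ in each of the following cases.
\begin{itemize}
\item[(a)] $\Gamma$ is acyclic and every $V_a$ has a private vertex.
\item[(b)] Each inner vertex lies in at most two sets, $\Gamma$ has at most one directed path from any node to another, and every node can reach a node (possibly itself) whose set has a private vertex.
\end{itemize}
\end{theorem}
\begin{proof}
Give each inner vertex its own type. Then $G$ is a PIC structure, and each row of $M$ is a sum modulo two of indicator vectors of the sets $V_a$. Hence $r(D)\le s$. By \eqref{sandwich}, it remains to prove $\MAIS(D)\ge s$.

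We order the nodes of $\Gamma$ and choose a vertex $u_a$ owned by each node $a$ so that
\begin{itemize}
\item[(i)] if $u_a\in V_b$ and $b\ne a$, then $b\prec a$;
\item[(ii)] no node of $W_{u_a}$ precedes $a$.
\end{itemize}
If there is an $I$-path from $u_a$ to $u_b$, then $u_b\in V_c$ for some $c\in W_{u_a}$, and so $a\preceq c\preceq b$. Thus the $s$ chosen vertices are acyclic in $D$.

In case (a), take a topological order and private vertices.

In case (b), search $\Gamma$ depth first against the direction of its edges. Whenever the stack is empty, restart at an undiscovered node that has a private vertex. This discovers every node, and we use the order of discovery. At a starting node $a$, let $u_a$ be private. If $a$ is discovered from $b$, let $u_a$ be a vertex of $V_b$ owned by $a$. Then (i) holds.

Suppose (ii) fails at $a$. Follow a path from $a$ inside $W_{u_a}$ up to the first node $c\prec a$. Just before $a$ is discovered, the predecessor of $c$ on this path is undiscovered, so $c$ is still on the stack. Hence $a$ is not a starting node, and it is discovered from some $b$. The stack gives a path from $a$ to $c$ through $b$. The first path avoids $b$, because $b\notin W_{u_a}$. This contradicts the uniqueness of paths.
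\end{proof}

An OIC structure, with its $I$-paths as used in the decoding procedure of \cite[Sec.~II-B]{OIC}, falls under both cases. There $\Gamma$ is the polytree, a shared vertex is owned by the parent, and $W_u$ lists the semi-inner sets whose code symbols the receiver $u$ adds. Condition 4 of \cite{OIC} is not needed. When $\Gamma$ is a polytree and each set owns a vertex, case (b) also removes the size requirement in Condition 1 of \cite{OIC}, since the vertices owned by a sink are private.

\subsection{Rigid patterns and saturated structures}
A \textit{face} of $D$ is a nonempty subset of some $N_i$. From now on, a \textit{walk} is a sequence of types $(j_0,\ldots,j_n)$, $n\ge1$, in which every $\{j_l,j_{l+1}\}$ is a face. Repetitions are allowed. A \textit{move} inserts or deletes a term $j'$ between terms $j$ and $j''$, provided that $\{j,j',j''\}$ is a face. The pattern is \textit{rigid} if it satisfies the next two conditions.

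\begin{condition}
\label{con3}
Mark all pairs $(i,i)$. Whenever $(i,j)$ and $(i',j')$ are marked and $j,j'\in N_i\cap N_{i'}$, mark $(i,j')$. This process marks every pair $(i,j)$ with $j\in N_i$.
\end{condition}
\begin{condition}
\label{con4}
Any two types are joined by a walk, and every walk from $j$ to $j$ can be changed into $(j,j)$ by moves.
\end{condition}

Condition \ref{con4} says that the simplicial complex formed by the faces is simply connected. Call two types \textit{mates} if they are equal or are joined by edges in both directions.

\begin{lemma}
\label{lemrigid}
A pattern is rigid in each of the following cases.
\begin{itemize}
\item[(a)] Any three types, not necessarily distinct, have a common mate.
\item[(b)] The pattern is bidirected and connected, and has no induced cycle of length five or more.
\end{itemize}
\end{lemma}
\begin{proof}
If $i$ and $j$ are mates, then $(i,i)$ and $(j,j)$ cause $(i,j)$ to be marked.

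(a) Let $j\in N_i$, and let $i'$ be a mate of both $i$ and $j$. The marked pairs $(i,i')$ and $(i',j)$ cause $(i,j)$ to be marked. Any three types form a face, so every interior term of a walk can be deleted.

(b) Condition \ref{con3} and connectivity are immediate. Take a closed walk. By inserting $i$ between consecutive terms that lie in $N_i$, we may assume that consecutive terms are mates. If $n\ge2$, choose mates $j_l,j_{l'}$ with $l'-l\ge2$ as small as possible. If $l'-l=2$, delete $j_{l+1}$. Otherwise $j_l,\ldots,j_{l'}$ form an induced cycle, so $l'-l=3$. Then we delete $j_{l+1}$ and $j_{l+2}$ in turn. Consecutive terms are still mates, and induction on $n$ finishes the proof.
\end{proof}

A uniformly random pattern fails (a) with probability at most $m^3(63/64)^{m-3}$. Hence almost all patterns are rigid. Case (b) includes all connected chordal graphs.

A set $Q\subseteq V_I$ is a \textit{$k$-cell} if it contains a set $P$ of \textit{probes}, $k$ of each type, such that the following hold.
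\begin{itemize}
\item For each type $i$ there is a non-inner vertex $w_i$, called a \textit{gate}, such that $\Out(w_i)=S_i\setminus Q$ and $\In(w_i)$ contains all vertices of type $i$ in $Q$.
\item For each pair $J\subseteq P$ that lies in some $S_i$, there is a non-inner vertex $v_J$ with $\Out(v_J)=J$. For every $i$ with $J\subseteq S_i$, the set $\In(v_J)$ contains a vertex of type $i$ in $Q$.
\end{itemize}
A PIC structure is \textit{$k$-saturated} if it has $k$ pairwise disjoint $k$-cells. The rest of the structure is arbitrary.

Every PIC structure is an induced subgraph of a $k$-saturated one that has the same pattern and $O(m^3k^3)$ more vertices. To see this, add $k$ cells, each built as follows. Take the probes, the gates, and the vertices $v_J$ with edges to $J$. For each $i$ and each pair $J$ of these probes in $S_i$, add to the cell an inner vertex of type $i$, called a \textit{tester}, with an edge to $v_J$. Join each vertex of type $i$ in the cell to $w_i$, and join $w_i$ to all of $S_i\setminus Q$. Supply every remaining $I$-path required by Condition \ref{con2} as a single edge. Let $G_k(D)$ denote the structure that consists of these $k\ge2$ cells alone.

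\subsection{Capacity of saturated structures}
\begin{theorem}
\label{main}
For every rigid pattern $D$ there is an integer $k(D)$ such that every $k(D)$-saturated PIC structure $G$ with pattern $D$ has capacity
\begin{align}
\label{formula}
C(G)=\frac{1}{|V_{NI}|+r(D)}.
\end{align}
\end{theorem}

The proof uses three lemmas. A random vector $X=(X_v)_{v\in V(G)}$ with $q$-ary entries is \textit{consistent} with $G$ if each $X_v$ is a function of the entries in $N_G^+(v)$. Entropies are taken to the base $q$. For $A\subseteq V_I$, put $\eps(A)=|A|-H(X_A)\ge0$. For disjoint sets $A$ and $B$,
\begin{align}
\label{super}
\eps(A\cup B)=\eps(A)+\eps(B)+I(X_A;X_B).
\end{align}
In a consistent vector, repeated substitution shows that a non-inner entry $X_v$ is a function of $X_{\Out(v)}$.

\begin{lemma}
\label{lemfibre}
An index code of length $\ell$ gives a consistent $X$ with $\eps(V_I)\le\ell-|V_{NI}|$.
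\end{lemma}
\begin{proof}
Some value of the broadcast arises from at least $q^{K-\ell}$ message vectors. Let $X$ be uniform on them. The decoders show that $X$ is consistent, and $H(X_{V_I})=H(X)\ge K-\ell$.
\end{proof}

\begin{lemma}
\label{lemgate}
Let $X$ be consistent, let $Q$ be a cell, and let $i$ be a type. For each $u\in Q$ of type $i$, the entry $X_u$ is a function of $X_{w_i}$ and $X_{Q\setminus\{u\}}$. For each pair $J$ of probes in $S_i$,
\begin{align}
\label{gate2}
H(X_{w_i}\mid X_{v_J},X_{Q\setminus J})\le\eps(Q).
\end{align}
Also,
\begin{align}
\label{gate1}
H(X_{w_i}\mid X_{Q\cap S_i})\le\eps(Q).
\end{align}
\end{lemma}
\begin{proof}
Express $X_u$ by repeated substitution, stopping at inner vertices and at $w_i$. The unique $I$-path from $u$ to any vertex of $S_i\setminus Q$ passes through $w_i$. Hence $X_u$ is a function of $X_{w_i}$ and $Z=X_{(Q\cap S_i)\setminus\{u\}}$. As $Z$ is a function of $X_{Q\setminus\{u\}}$, we have $H(X_u\mid Z)\ge1-\eps(Q)$. Therefore
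\begin{align*}
H(X_{w_i}\mid X_u,Z)=H(X_{w_i}\mid Z)-H(X_u\mid Z)\le\eps(Q),
\end{align*}
which gives \eqref{gate1}. For \eqref{gate2}, choose $u\in Q\cap\In(v_J)$ of type $i$, so that $u\notin J$. Stop the substitution at $v_J$ as well, and repeat the argument with $Z=(X_{v_J},X_{Q\setminus(J\cup\{u\})})$.
\end{proof}

The next lemma is the main step. Its error term is linear in $\eps(Q)$, with a constant that depends neither on the alphabet nor on the size of $G$.

\begin{lemma}
\label{lemcell}
For every rigid pattern $D$ there are constants $k_0$ and $\lambda$ with the following property. If $X$ is consistent with a PIC structure of pattern $D$, and $Q$ is a $k_0$-cell, then
\begin{align*}
I(X_Q;X_{V_I\setminus Q})\ge r(D)-\lambda\,\eps(Q).
\end{align*}
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $k=k(D)$ be an integer that is at least $k_0$, $\lambda$ and $2$. Let $X$ be consistent. Among $k$ disjoint $k$-cells, choose the cell $Q$ with the least value of $\eps(Q)$. The other $k-1$ cells lie in $V_I\setminus Q$, so \eqref{super} gives $\eps(V_I\setminus Q)\ge(k-1)\eps(Q)$. By \eqref{super} and Lemma \ref{lemcell},
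\begin{align}
\label{deficit}
\eps(V_I)\ge k\,\eps(Q)+r(D)-\lambda\,\eps(Q)\ge r(D).
\end{align}
By Lemma \ref{lemfibre}, every index code has length at least $|V_{NI}|+r(D)$. Theorem \ref{dp} gives the matching upper bound.
\end{proof}

Since saturated structures exist for every pattern, we obtain an exact test for when a theorem of the form \eqref{vr} is valid.

\begin{corollary}
For a rigid pattern $D$, the maximum of $\beta(G)-|V_{NI}|$ over all PIC structures with pattern $D$ is $r(D)$. All these structures have $\beta(G)=|V_{NI}|+\MAIS(D)$ if and only if $r(D)=\MAIS(D)$.
\end{corollary}

The two capacity theorems can be combined. For a set $B$ of types, let $G_B$ be induced by the inner vertices with types in $B$ and the non-inner vertices $v$ for which $\In(v)$ contains one of them. This is a PIC structure whose pattern is the induced subgraph $D[B]$.

\begin{corollary}
\label{corblock}
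Let $B_1,\ldots,B_n$ be disjoint sets of types, with no edge of $D$ from $B_b$ to $B_a$ for $a<b$. Suppose that, for each $a$, either $|B_a|=1$, or $D[B_a]$ is rigid and $G_{B_a}$ is $k(D[B_a])$-saturated. Then
\begin{align*}
\beta(G)\ge|V_{NI}|+\sum_{a=1}^n r(D[B_a]).
\end{align*}
In particular, \eqref{formula} holds if the sum equals $r(D)$.
\end{corollary}
\begin{proof}
Let $X$ be consistent with $G$. Fix the values of all inner entries with types outside $B_1\cup\cdots\cup B_a$. The conditional law on $G_{B_a}$ is consistent with $G_{B_a}$. So the entropy of its inner entries falls short of their number by at least $r(D[B_a])$. For a rigid block this is \eqref{deficit}. For a single type, it holds because any one inner entry is a function of the others. Average over the fixed values, sum over $a$ by the chain rule, and apply Lemma \ref{lemfibre}.
\end{proof}

Theorem \ref{main} is the case of one block. Theorem \ref{thmoic}, and with it \eqref{vr}, is the case of $s$ blocks that are single types.

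For scalar linear codes, rigidity is not needed.

\begin{theorem}
\label{scalar}
Let $G$ be a PIC structure with any pattern $D$ on $m$ types. If $G$ has $m$ pairwise disjoint $1$-cells, then its minrank over every finite field $\F$ is $|V_{NI}|+\kappa_{\F}(D)$.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{dp}. Given a scalar linear code of length $\ell$, let $X$ be uniform on its kernel. As in Lemma \ref{lemfibre}, $X$ is consistent and $\eps(V_I)\le\ell-|V_{NI}|$. All entropies are now integers, and all functional dependences are linear.

If each of the $m$ cells has $\eps(Q)\ge1$, then $\eps(V_I)\ge m\ge\kappa_{\F}(D)$. Otherwise some cell $Q$ has independent uniform entries. By Lemma \ref{lemgate}, $X_{w_i}$ is then a linear form in $X_{Q\cap S_i}$, with a nonzero coefficient at each vertex of type $i$. Let $T_{ij}$ be its coefficient at the probe of type $j$. By \eqref{gate2}, its restriction to a pair $J$ of probes in $S_i$ is a multiple of the form $X_{v_J}$, which does not depend on $i$. Hence $T$ is flat. The gate entries are functions both of $X_Q$ and of $X_{V_I\setminus Q}$. So \eqref{super} gives
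\begin{align*}
\eps(V_I)\ge H(X_{w_1},\ldots,X_{w_m})\ge\rank(T)\ge\kappa_{\F}(D).
\end{align*}
This completes the proof.
\end{proof}

The following examples illustrate the code, the gap to the MAIS bound, and the role of the hypotheses.

\begin{example}
\label{exstar}
Let $D$ be a bidirected star with four leaves. Then $\det M=-3$ and $r(D)=\MAIS(D)=4$. So every structure with this pattern has capacity $1/(|V_{NI}|+4)$.

For instance, let the vertices $1,2$ have the central type, let $3,4$ have the first leaf type, and let $5,6,7$ have the other leaf types. Let $1$ and $3$ reach $2$ and $4$ through the non-inner vertex $8$, and let all other $I$-paths be edges. Over $\F_3$, the code is
\begin{align*}
f_1&=x_1+x_2+x_3+x_4, & f_2&=x_1+x_2+x_5,\\
f_3&=x_1+x_2+x_6, & f_4&=x_1+x_2+x_7,\\
y_8&=x_8-x_2-x_4.
\end{align*}
Table \ref{tab1} shows the decoding, with $f=f_1+f_2+f_3+f_4$.

The only flat matrix over $\F_2$ is $M$, and it has rank five. By Theorem \ref{scalar}, once a structure with this pattern has five disjoint $1$-cells, no binary scalar linear code achieves its capacity.
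\end{example}

\begin{table}[ht]
\centering
\setlength\extrarowheight{2pt}
\begin{tabular}{|c|c|c|}
\hline
Receiver & Symbols added & Result\\
\hline
$1$ & $f,\ y_8$ & $x_1+x_3+x_5+x_6+x_7+x_8$\\
\hline
$2$ & $f$ & $x_1+\cdots+x_7$\\
\hline
$3$ & $f_1,\ y_8$ & $x_1+x_3+x_8$\\
\hline
$4$ & $f_1$ & $x_1+x_2+x_3+x_4$\\
\hline
$v=5,6,7$ & $f_{v-3}$ & $x_1+x_2+x_v$\\
\hline
$8$ & $y_8$ & $x_8-x_2-x_4$\\
\hline
\end{tabular}
\vspace{5pt}
\caption{Decoding in Example \ref{exstar}.}
\label{tab1}
\end{table}

\begin{example}
Let $D$ be the complete bidirected graph on $2n+1$ types with a matching of $n\ge2$ edges removed. The unmatched type is a mate of every type, so $D$ is rigid. Subtracting its row from the other rows shows that $\det M=\pm1$. For $G=G_k(D)$ with $k\ge k(D)$, we get
\begin{align*}
\beta(G)=|V_{NI}|+2n+1,\qquad \MAIS(G)\le|V_{NI}|+4.
\end{align*}

To prove the second statement, let $A$ be an acyclic set. The probes in $A$ whose gates are in $A$ have distinct types, and these types are acyclic in $D$. So there are at most $\MAIS(D)=2$ such probes. The same holds for testers.

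Each gate outside $A$ accounts for at most one further probe and one further tester. If both are in $A$, the probe lies in the pair $J$ of that tester and $v_J\notin A$, since otherwise they lie on a cycle in $A$. Two such gates cannot give the same $J$, because the two probes of $J$ would then form a $2$-cycle in $A$. Hence $|A\cap V_I|\le4+|V_{NI}\setminus A|$, as required.
\end{example}

\begin{example}
Neither of the rigidity conditions can be omitted. Let $D$ be a bidirected $7$-cycle with two pendant vertices attached to the same vertex. It satisfies Condition \ref{con3}. Here $\det M=1$, so $r(D)=9$. Changing the signs of the two entries of one edge of the cycle gives a flat matrix $T$ with determinant $-3$. By Theorem \ref{dp} over $\F_3$, every structure with this pattern has $\beta(G)\le|V_{NI}|+8$.

Now add a tenth type that has edges to all the others and no incoming edge. The new pattern satisfies Condition \ref{con4} and has $r(D)=10$. However, $\mathrm{diag}(T,1)$ is flat and has rank nine over $\F_3$.
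\end{example}

\begin{example}
Saturation cannot be omitted either. Take any nonempty side-information graph, and add a vertex joined to all the others in both directions. The broadcast rate is unchanged, because the new message can be added to the old broadcast. The result is a PIC structure with no non-inner vertices, and it is its own rigid pattern. Thus unsaturated structures with rigid patterns include the general index coding problem.
\end{example}

\appendix[Proof of Lemma \ref{lemcell}]
We identify a vertex with its entry in $X$, and a set of vertices with the tuple of its entries. Write $r=r(D)$, $\eps=\eps(Q)$, $\bar J=Q\setminus J$ and $Q-a=Q\setminus\{a\}$.

The last two parts of the proof make finitely many choices of probes, in a way that depends only on $D$. We let $k_0$ be the total number of probes they use. The constants in $O(\eps)$ depend only on $D$ and $k_0$. So does the number of steps below.

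\subsection*{Three rules}
We condition on an auxiliary variable $\Theta$, which is initially constant and is enlarged in Lemma \ref{lemsum}. Write $h$ and $I_\Theta$ for entropy and mutual information conditioned on $\Theta$. We will always have
\begin{align}
\label{inv}
h(Q)\ge|Q|-O(\eps).
\end{align}
Write $A\vdash B$, read ``$A$ determines $B$'', if $h(B\mid A)=O(\eps)$. These relations can be composed, and they remain true when $\Theta$ is enlarged.

For disjoint $A,B\subseteq Q$, \eqref{inv} gives $h(A\mid B)\ge|A|-O(\eps)$. It also gives $I_\Theta(A';B')=O(\eps)$ whenever $A\vdash A'$ and $B\vdash B'$. We use three standard consequences of the chain rule.
\begin{itemize}
\item \textit{Exchange.} If $a$ is $q$-ary, $(a,Z)\vdash b$ and $h(b\mid Z)\ge1-O(\eps)$, then $(b,Z)\vdash a$. Indeed,
\[h(a\mid b,Z)=h(a\mid Z)+h(b\mid a,Z)-h(b\mid Z).\]
\item \textit{Removal.} If $(A,Z)\vdash B$ and $I_\Theta(A,B;Z)=O(\eps)$, then $A\vdash B$. Indeed, $h(B\mid A)=h(B\mid A,Z)+I_\Theta(B;Z\mid A)$.
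\item \textit{Intersection.} If $(A,Z)\vdash Y$ and $(B,Z)\vdash Y$, then $h(Y\mid Z)\le I_\Theta(A;B\mid Z)+O(\eps)$.
\end{itemize}

\subsection*{Construction of sums}
We first show that each gate depends on all the probes that it can depend on.

\begin{lemma}
\label{lemlive}
For every probe $a\in S_i$, we have $(w_i,Q-a)\vdash a$, and hence $h(w_i\mid Q-a)\ge1-O(\eps)$.
\end{lemma}
\begin{proof}
Call $(i,j)$ good if the relation holds for all probes of type $j$. By Lemma \ref{lemgate}, $(i,i)$ is good. Let $(i,j)$ and $(i',j')$ be good, with distinct $j,j'\in N_i\cap N_{i'}$. Take probes $a,b$ of types $j,j'$, and put $J=\{a,b\}$. Then
\[h(w_i\mid\bar J)\ge h(w_i\mid Q-a)\ge1-O(\eps).\]
By \eqref{gate2} and exchange, $(w_i,\bar J)\vdash v_J$. By \eqref{gate2} for $i'$, it follows that $(w_i,\bar J)\vdash w_{i'}$. Since $(w_{i'},Q-b)\vdash b$, we obtain $(w_i,Q-b)\vdash b$. So $(i,j')$ is good, and Condition \ref{con3} finishes the proof.
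\end{proof}

Call a nonempty set of probes \textit{admissible} if it lies in some $S_i$, that is, if its types form a face. For each admissible $J$ we construct a variable $\sigma_J$ that plays the role of the sum over $J$.

\begin{lemma}
\label{lemsum}
After enlarging $\Theta$ while keeping \eqref{inv}, there are $q$-ary variables $\sigma_J$ for all admissible $J$, with $\sigma_{\{a\}}=a$, such that for every $i$ with $J\subseteq S_i$ and every $c\in J$,
\begin{align}
\label{s1}
&J\vdash\sigma_J,&&(\sigma_J,\bar J)\vdash w_i,\\
\label{s2}
&(w_i,\bar J)\vdash\sigma_J,&&h(\sigma_J\mid Q-c)\ge1-O(\eps).
\end{align}
\end{lemma}
\begin{proof}
For any $\Theta$ satisfying \eqref{inv}, \eqref{s1} implies \eqref{s2}. The first part follows from Lemma \ref{lemlive} and exchange. The second follows because $(\sigma_J,Q-c)$ determines $w_i$ and then $c$.

We prove \eqref{s1} by induction on $|J|$. For $|J|=1$ it follows from \eqref{gate1}. For $|J|=2$, take $\sigma_J=v_J$ and use \eqref{gate2}. Let $|J|\ge3$, take distinct $a,b,c\in J$, and put
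\[A=(\sigma_{J\setminus\{a\}},a),\quad B=(\sigma_{J\setminus\{b\}},b),\quad\Omega=(J,A,B).\]
By induction, $J\vdash\Omega$, and each of $(A,\bar J)$ and $(B,\bar J)$ determines $w_{i'}$ whenever $J\subseteq S_{i'}$.

Fix $i$ with $J\subseteq S_i$. Let $(\sigma_J,R)$ be a copy of $(w_i,\bar J)$ over $(\Omega,\Theta)$. This means that, given $(\Omega,\Theta)$, it has the same law as $(w_i,\bar J)$ and is independent of all earlier variables. Then
\[I_\Theta(Q;R)\le I_\Theta(\Omega;R)=I_\Theta(\Omega;\bar J)=O(\eps).\]
So \eqref{inv} still holds when we replace $\Theta$ by $(\Theta,R)$, which we now do. The relations $(A,\bar J)\vdash w_i$, $(B,\bar J)\vdash w_i$ and $(w_i,Q-c)\vdash c$ pass to the copy, where they read
\[A\vdash\sigma_J,\qquad B\vdash\sigma_J,\qquad(\sigma_J,J\setminus\{c\})\vdash c.\]
Thus $J\vdash\sigma_J$ and $h(\sigma_J\mid\bar J)\ge1-O(\eps)$.

By \eqref{s2} for $J\setminus\{a\}$,
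\begin{align*}
h(A,B\mid\bar J)&\ge h(a,b\mid\bar J)+h(\sigma_{J\setminus\{a\}}\mid Q-c)\\
&\ge3-O(\eps).
\end{align*}
As $h(A),h(B)\le2$, we get $I_\Theta(A;B\mid\bar J)\le1+O(\eps)$. For any $i'$ with $J\subseteq S_{i'}$, intersection now gives $h(\sigma_J,w_{i'}\mid\bar J)\le1+O(\eps)$. Subtracting $h(\sigma_J\mid\bar J)$ shows that $(\sigma_J,\bar J)\vdash w_{i'}$.
\end{proof}

From here on, $\Theta$ is fixed.

\begin{lemma}
\label{lemadd}
If $J$ and $L$ are disjoint and nonempty, and $J\cup L$ is admissible, then any two of $\sigma_J,\sigma_L,\sigma_{J\cup L}$ determine the third.
\end{lemma}
\begin{proof}
Let $J\cup L\subseteq S_i$ and $R=Q\setminus(J\cup L)$. By \eqref{s1} and \eqref{s2}, $(\sigma_J,L,R)$ determines $w_i$ and then $\sigma_{J\cup L}$. Removing $R$ gives $(\sigma_J,L)\vdash\sigma_{J\cup L}$. In the same way, $(J,\sigma_L)\vdash\sigma_{J\cup L}$. Since
\[I_\Theta(J;L\mid\sigma_J,\sigma_L)\le I_\Theta(J,\sigma_J;L,\sigma_L)=O(\eps),\]
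intersection gives $(\sigma_J,\sigma_L)\vdash\sigma_{J\cup L}$.

For $c\in J$ we have $Q-c\vdash\sigma_L$, so \eqref{s2} gives $h(\sigma_{J\cup L}\mid\sigma_L)\ge1-O(\eps)$. By exchange, $(\sigma_{J\cup L},\sigma_L)\vdash\sigma_J$. The remaining case is symmetric.
\end{proof}

\subsection*{Integer combinations of sums}
A \textit{link} is an admissible pair $\{a,b\}$, and its value is $\sigma_{ab}=\sigma_{\{a,b\}}$. Lemma \ref{lemadd} has the following two consequences.

\textit{Squares.} If $\{a,b,c,d\}$ is an admissible set of four probes, then any three of $\sigma_{ab},\sigma_{bc},\sigma_{cd},\sigma_{da}$ determine the fourth. Indeed, two opposite links determine $\sigma_{\{a,b,c,d\}}$.

\textit{Growth.} Start from a set $P_0$ of probes. Adjoin $n$ fresh probes one at a time, linking each to one earlier probe. Let $\Lambda$ be the tuple of the $n$ link values. Then $(P_0,\Lambda)$ determines the $n$ fresh probes, so $h(\Lambda\mid P_0)\ge n-O(\eps)$. As $h(\Lambda)\le n$, we get $I_\Theta(\Lambda;P_0)=O(\eps)$. Hence $\Lambda$ can be removed from any relation whose other terms are determined by $P_0$.

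A \textit{doubled path} over a walk $(j_0,\ldots,j_n)$ is a sequence of distinct probes $z_0,z_0',\ldots,z_n,z_n'$ in which $z_l$ and $z_l'$ have type $j_l$. Its consecutive pairs are links.

\begin{lemma}
\label{lemcycle}
The link values of a doubled path over a closed walk determine $\sigma_{z_0z_n'}$.
\end{lemma}
\begin{proof}
By Condition \ref{con4}, we may use induction on the number of moves that change the walk into $(j_0,j_0)$. The walk $(j_0,j_0)$ itself gives a square.

If the first move deletes $j_l$, the square $z_{l-1}',z_l,z_l',z_{l+1}$ gives the value of the new link of the shorter path, and induction applies.

If it inserts $j$ between $j_l$ and $j_{l+1}$, grow two fresh probes $y,y'$ of type $j$ by the links $\{z_l',y\}$ and $\{y,y'\}$. Let $\Lambda$ be their values. Given $\Lambda$, the square $z_l',y,y',z_{l+1}$ gives $\sigma_{y'z_{l+1}}$. By induction, the original link values and $\Lambda$ determine $\sigma_{z_0z_n'}$. Now remove $\Lambda$.
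\end{proof}

Write $\one_J$ for the indicator vector of $J$.

\begin{lemma}
\label{lemspan}
Let $L,J_1,\ldots,J_t$ be admissible. If $\one_L$ is an integer combination of $\one_{J_1},\ldots,\one_{J_t}$, then $(\sigma_{J_1},\ldots,\sigma_{J_t})\vdash\sigma_L$.
\end{lemma}
\begin{proof}
Let $P_0$ be the union of these sets. Write
\begin{align}
\label{relation}
\one_L+\sum_{J\in\mathcal A}\one_J=\sum_{J\in\mathcal B}\one_J,
\end{align}
where $\mathcal A$ and $\mathcal B$ are lists of the sets $J_1,\ldots,J_t$, with repetitions allowed. We move every term to fresh probes of type $1$, where sums can be compared directly. Below, $\Lambda$ denotes the values of all the links grown from $P_0$.

Treat each term $J$ of \eqref{relation} separately, including $L$. Take a walk $(j_0,\ldots,j_n)$ from a type that occurs in $J$ to type $1$. Take fresh sets $Z_0,Z_0',\ldots,Z_n,Z_n'$ of $|J|$ probes each, with $Z_l$ and $Z_l'$ of type $j_l$. Link each set in the sequence $J,Z_0,Z_0',\ldots,Z_n'$ to the next by a bijection.

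The union of two consecutive sets is admissible and is a disjoint union of links, so $\Lambda$ determines its sum. Put $\hat J=Z_n'$. By Lemma \ref{lemadd}, $\sigma_J$ and $\sigma_{\hat J}$ determine each other given $\Lambda$. Each $a\in J$ is joined by a path of links to an \textit{image} $\hat a\in\hat J$.

For each $a\in P_0$, grow also a doubled path that starts with $a$ and ends at a fresh probe $a^*$ of type $1$. Follow it backwards from $a^*$ to $a$, and continue to any image $\hat a$ of $a$. The result is a doubled path over a closed walk. By Lemma \ref{lemcycle},
\[\Lambda\vdash\sigma_{a^*\hat a}\quad\text{for every image $\hat a$ of $a$.}\]

Let $Z$ be a set of images, and let $Z'$ be obtained by replacing $\hat a\in Z$ with another image $\tilde a\notin Z$ of the same probe. Then
\[Z\cup\{a^*,\tilde a\}=Z'\cup\{a^*,\hat a\}.\]
Both unions are disjoint, and all these probes have type $1$. So $\sigma_Z$ and $\sigma_{Z'}$ determine each other given $\Lambda$.

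Let $E$ and $E'$ be the unions of the sets $\hat J$ on the left and on the right of \eqref{relation}. Every probe of $P_0$ has equally many images in $E$ and in $E'$. A sequence of replacements therefore gives $(\Lambda,\sigma_{E'})\vdash\sigma_E$.

Now $(\Lambda,\sigma_{J_1},\ldots,\sigma_{J_t})$ determines $\sigma_{\hat J}$ for all $J$ in $\mathcal A$ and $\mathcal B$. Hence it determines $\sigma_{E'}$ and $\sigma_E$. Taking the terms of $\mathcal A$ out of $E$ one at a time gives $\sigma_{\hat L}$, and then $\sigma_L$. Finally, remove $\Lambda$.
\end{proof}

\subsection*{Completion of the proof}
Let $U=\{u_1,\ldots,u_m\}$, where $u_j$ is a probe of type $j$. Put $U_i=U\cap S_i$, so that $\one_{U_i}$ is row $i$ of $M$. Choose nonzero vectors $\mathbf c_1,\ldots,\mathbf c_{m-r}$ that generate $\mathbb Z^m$ together with these rows.

For each $l$ and $j$, grow $|\mathbf c_l(j)|$ separate paths of links from $u_j$, each ending at a fresh probe of type $1$. Use an even number of links if $\mathbf c_l(j)>0$, and an odd number otherwise. Such paths exist by Condition \ref{con4}, since appending a probe of type $1$ changes the parity. Let $E_l$ be the set of the ends of the paths grown for $l$. It is admissible.

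Suppose that $n$ fresh probes, and hence $n$ links, are used. Modulo the indicator vectors of these links, the unit vectors of two linked probes are negatives of each other. So the unit vector of each fresh probe is congruent to some $\pm\one_{\{u_j\}}$, and $\one_{E_l}$ is congruent to $\mathbf c_l$. The indicator vectors of the sets $U_i$, the sets $E_l$ and the links therefore generate all integer vectors on the $m+n$ probes. By Lemma \ref{lemspan}, their sums determine each of these probes. With $\boldsymbol\sigma=(\sigma_{U_1},\ldots,\sigma_{U_m})$, this gives
\[m+n-O(\eps)\le h(\boldsymbol\sigma)+(m-r)+n.\]
Hence $h(\boldsymbol\sigma)\ge r-O(\eps)$.

By \eqref{s2}, $(w_i,\bar U,U\setminus U_i)\vdash\sigma_{U_i}$. The set $\bar U\cup U_i$ contains $Q\cap S_i$, so it determines $(w_i,\bar U,\sigma_{U_i})$ by \eqref{gate1} and \eqref{s1}. We may therefore remove $U\setminus U_i$, and obtain $(w_i,\bar U)\vdash\sigma_{U_i}$. Put $\mathbf w=(w_1,\ldots,w_m)$. Since $U\vdash\boldsymbol\sigma$,
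\begin{align*}
H(\mathbf w)\ge h(\mathbf w\mid\bar U)&\ge h(\boldsymbol\sigma\mid\bar U)-O(\eps)\\
&\ge h(\boldsymbol\sigma)-O(\eps)\ge r-O(\eps).
\end{align*}
The tuple $\mathbf w$ is a function of $X_{V_I\setminus Q}$, and $H(\mathbf w\mid X_Q)\le m\eps$ by \eqref{gate1}. Hence
\[I(X_Q;X_{V_I\setminus Q})\ge H(\mathbf w)-H(\mathbf w\mid X_Q)\ge r-O(\eps).\]
This proves Lemma \ref{lemcell}.\hfill$\square$

\end{document}
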